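\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\ii}{\mathrm{i}}

\title{The largest barrier update for higher-order full-step infeasible
interior-point methods with prescribed coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider full-step infeasible interior-point methods for linear
optimization in $n$ variables, started from a multiple of the all-one
vector that dominates an optimal solution. A step from the central path
may combine derivatives of order at most $k$ with fixed,
problem-independent coefficients, and it must keep the complementarity
products within a fixed factor of the barrier parameter. We prove that
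the largest barrier update of such a step is $(4/\pi+o(1))(\log k)/n$ as
$k\to\infty$ and $(\log k)/n\to0$. This value is attained by an algorithm
with one factorization per iteration, based on an algebraic equivalent
transformation that depends on $n$. For an analytic transformation that
does not depend on $n$, the threshold of the algorithm is $2/n$, in the
limit of large $n$ and then large $k$.
\end{abstract}

\noindent{\bf keywords}: Linear optimization, infeasible interior-point
methods, algebraic equivalent transformation, higher-order directions,
lower bounds.\\

\noindent{\bf AMS}: 90C05, 90C51.

\section{Introduction}
An infeasible interior-point method (IIPM) for linear optimization (LO)
reduces the residuals and the duality gap together. In the full-Newton step
IIPM of Roos \cite{Roos06}, the residuals and the barrier parameter are
multiplied by a fixed factor $1-\theta$ in every main iteration, with
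$\theta$ of order $1/n$. Roos stated a conjecture that would have allowed
the order $1/\sqrt n$, and Gu and Roos \cite{GuRoos} refuted it. Later,
Roos \cite{Roos15} removed the centering steps and obtained
$\theta=1/(8n)$. Darvay \cite{Darvay} derived new directions from an
algebraic equivalent transformation (AET) of the centering equation, and
Darvay and Tak\'acs \cite{Takacs} introduced the two-sided form
$\psi(t)=\psi(\sqrt t)$. Kheirfam \cite{Kheirfam} used this form with
$\psi(t)=t^2$ in an IIPM with $\theta=1/(22n)$. A recent unified analysis
of AET-based IIPMs \cite{Unified} also has $\theta$ of order $1/n$.
Iteration bounds with the factor $\sqrt n$ belong to methods of other
kinds, such as the self-dual embedding \cite{YTM} and the arc-search
method in \cite{Yang}.

On the central path the centering term of every AET vanishes, so the
transformation has no effect on the Newton step of \cite{Kheirfam} there.
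It can have an effect on a step of higher order, by changing the
parametrization of the path. Power series steps were analyzed by Monteiro,
Adler and Resende \cite{MAR}, and for infeasible paths by Stoer, Wechs and
Mizuno \cite{SWM}. Analytic properties of the paths were studied by Zhao
and Zhu \cite{ZhaoZhu} and by Stoer and Wechs \cite{StoerWechs}.

These works lead us to ask how far the update $1/(22n)$ can be raised when
the order $k$ of the step and the transformation are both free. We keep the
starting point of \cite{Kheirfam} and one factorization per iteration. We
also require, as the analysis in \cite{Kheirfam} does, that a step from any
central point ends at a point whose products are within a fixed factor of
the barrier parameter. For an analytic transformation independent of $n$,
such as the one given by $\psi(t)=t^2$, we show that the threshold is $2/n$
in the limit of large $n$ and then large $k$. A transformation depending on
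$n$ passes this threshold and gives
$$\theta=\Big(\frac4\pi+o(1)\Big)\frac{\log k}{n}
\qquad\Big(k\to\infty,\ \frac{\log k}{n}\to0\Big).$$
Our main result is that no step of order $k$ with fixed, problem-independent
coefficients does better, even on problems with one constraint. Thus the
best replacement for the factor $22n$ in this class is asymptotically
$\pi n/(4\log k)$. The bound concerns the one-step guarantee just
described, and it does not cover coefficients found by a search.

To our knowledge these thresholds are new, as is the asymptotically sharp
sector of analyticity on which they rest. Summing a power series after a
conformal change of variable is a classical device; see \cite{Trefethen}
for the cost of analytic continuation along a strip. A related logarithm
occurs in the Markov inequality of Nevai and Totik \cite{NevaiTotik} for the
weight $\exp(-|t|)$.

Section 2 recalls the perturbed problems. Section 3 gives the higher-order
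directions and the algorithm, which is analyzed in Section 4. In Section 5
we construct the example and bound $\theta$ from above. Section 6 closes
with some remarks.

\section{Preliminaries}
We work with the pair
$$(P)\quad\min\{c^Tx:\ Ax=b,\ x\ge0\},$$
$$(D)\quad\max\{b^Ty:\ A^Ty+s=c,\ s\ge0\},$$
where $A\in\mathbb R^{m\times n}$ has rank $m$. The all-one vector is $e$,
operations on vectors are componentwise, $\|\cdot\|$ is the Euclidean norm,
and logarithms are natural. Throughout, $\xi>0$ is such that some optimal
solution satisfies
\begin{equation}\label{xi}
0\le x^*\le\xi e,\qquad 0\le s^*\le\xi e.
\end{equation}
The starting point is $\xi(e,0,e)$, with residuals $r_b^0=b-\xi Ae$ and
$r_c^0=c-\xi e$. The constraints of the perturbed problems of
\cite{Roos06} are $x,s\ge0$ and
\begin{equation}\label{feas}
b-Ax=\nu r_b^0,\qquad c-A^Ty-s=\nu r_c^0.
\end{equation}
Put $\bar x=x^*+\nu(\xi e-x^*)$ and $\bar s=s^*+\nu(\xi e-s^*)$. For real
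or complex $\nu$, every solution of (\ref{feas}) satisfies
\begin{equation}\label{orth}
x-\bar x\in\ker A,\qquad s-\bar s\in{\rm range}\,A^T.
\end{equation}
For $\nu>0$ the triple $(\bar x,(1-\nu)y^*,\bar s)$ solves (\ref{feas}) with
$\bar x,\bar s>0$. Hence, for $\mu,\nu>0$, the equations (\ref{feas}) and
$xs=\mu e$ have a unique solution $z(\mu,\nu)=(x,y,s)$ with $x,s>0$, and it
is analytic in $(\mu,\nu)$. The points $z(\nu\xi^2,\nu)$, $0<\nu\le1$, are
called \emph{central}.

For an iterate we always have $\mu=\nu\xi^2$, and we write
$v=\sqrt{xs/\mu}$. The choice $\psi(t)=t^2$ turns the centering equation
into $v^4-v^2=0$. As in \cite{Takacs,Kheirfam}, for $v>e/\sqrt2$ we set
$$p_v=\frac{v-v^3}{2v^2-e},\qquad\delta(v)=\frac{\|p_v\|}2.$$
A bound on $\delta(v)$ is understood to include $v>e/\sqrt2$. Comparing
components gives
\begin{equation}\label{delta}
\|v-e\|\le4\delta(v),\qquad\text{and}\qquad
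\delta(v)\le\|v^2-e\|\quad\text{if }\|v^2-e\|\le\tfrac14.
\end{equation}

\section{Higher-order search directions}
A \emph{schedule} is a real-analytic function $q(\zeta)$ near $\zeta=0$ with
$q(0)=1$. A transformation $\chi$, real-analytic near $1$ with
$\chi'(1)\ne0$, and a nominal update $\vartheta$ define a schedule by
\begin{equation}\label{chi}
\chi(q(\zeta))=(1-\zeta)\chi(1)+\zeta\chi(1-\vartheta).
\end{equation}
The choice $\chi(t)=t$ gives the ordinary power series method, while
$\chi(t)=\psi(t)-\psi(\sqrt t)=t^2-t$ corresponds to the AET of
\cite{Kheirfam}.

Let $z=(x,y,s)$ satisfy (\ref{feas}) with $x,s>0$ and $v>e/\sqrt2$. We move
the transformed centering residual linearly to zero, that is,
$w^2-w=(1-\zeta)(v^4-v^2)$, or
\begin{equation}\label{w}
w(\zeta)=\tfrac12\Big(e+\sqrt{e+4(1-\zeta)(v^4-v^2)}\Big).
\end{equation}
Then $w(0)=v^2$, $w'(0)=vp_v$ and $w(1)=e$. Let $z(\zeta)$ be the local
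solution, with $z(0)=z$, of
\begin{equation}\label{curve}
\begin{gathered}
b-Ax(\zeta)=\nu q(\zeta)r_b^0,\qquad
c-A^Ty(\zeta)-s(\zeta)=\nu q(\zeta)r_c^0,\\
x(\zeta)s(\zeta)=\mu q(\zeta)w(\zeta).
\end{gathered}
\end{equation}
Its Taylor coefficients $\Delta_jz$, $j\ge1$, are obtained from
\begin{equation}\label{sys}
\begin{gathered}
A\Delta_jx=-\nu q_jr_b^0,\qquad A^T\Delta_jy+\Delta_js=-\nu q_jr_c^0,\\
s\Delta_jx+x\Delta_js=\mu(qw)_j-\sum_{l=1}^{j-1}\Delta_lx\,\Delta_{j-l}s,
\end{gathered}
\end{equation}
where $q_j$ and $(qw)_j$ are the coefficients of $\zeta^j$. All these
systems have the same matrix. Write $[f]_k$ for the sum of the Taylor
coefficients of $f$ of degree at most $k$. The full step of order $k$ and
its update are
\begin{equation}\label{step}
z_+=[z(\zeta)]_k,\qquad1-\theta=[q]_k.
\end{equation}
The point $z_+$ satisfies (\ref{feas}) with $\nu^+=(1-\theta)\nu$. We put
$\mu^+=(1-\theta)\mu$ and $v_+^2=x_+s_+/\mu^+$. For $k=1$ the last
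right-hand side in (\ref{sys}) is $\mu vp_v-\theta xs$. This is the one in
\cite{Kheirfam}, together with a term that anticipates the update of $\mu$.

\begin{center}
\begin{tabular}{l}\hline
{\bf Algorithm 1}: a full-step IIPM of order $k$\\ \hline
{\bf Input:} accuracy $\varepsilon>0$; order $k$; schedule $q$ with $0<[q]_k<1$.\\
{\bf begin}\\
\quad $(x,y,s):=\xi(e,0,e)$;\ $\mu:=\xi^2$;\ $\nu:=1$;\ $\theta:=1-[q]_k$;\\
\quad {\bf while} $\max\{x^Ts,\|b-Ax\|,\|c-A^Ty-s\|\}>\varepsilon$ {\bf do}\\
\qquad solve (\ref{sys}) for $j=1,\dots,k$;\\
\qquad $(x,y,s):=(x,y,s)+\Delta_1z+\dots+\Delta_kz$;\\
\qquad $\mu:=(1-\theta)\mu$;\ $\nu:=(1-\theta)\nu$;\\
{\bf end}.\\ \hline
\end{tabular}
\end{center}

The bound of Section 5 applies to the following larger class of steps.

\begin{definition}\label{def}
A \emph{prescribed step of order $k$} with update $\theta\in(0,1)$ sends a
central point $z(\mu,\nu)$ to
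$$z_+=\sum_{i+j\le k}\lambda_{ij}\,\mu^i\nu^j\,
\partial_\mu^i\partial_\nu^jz(\mu,\nu),\qquad
\lambda_{00}=1,\quad\lambda_{01}=-\theta.$$
The real numbers $\lambda_{ij}$ may depend on $n$ and $k$, but not on the
problem data or on $\nu$. For $W\ge1$, the step is \emph{$W$-safe} if
$x_+,s_+>0$ and $W^{-1}e\le v_+^2\le We$ for every central point of every
problem in $n$ variables satisfying (\ref{xi}).
\end{definition}

The values of $\lambda_{00}$ and $\lambda_{01}$ ensure (\ref{feas}) with
$\nu^+$. At a central point we have
$z(\zeta)=z(\mu q(\zeta),\nu q(\zeta))$, so (\ref{step}) is a prescribed
step for every schedule. The step of \cite{Kheirfam} at such a point is
$z-\theta\nu\partial_\nu z$, which is also prescribed. By (\ref{delta}), the
guarantee $\delta(v_+)\le1/12$ in \cite[Lemma 4]{Kheirfam} implies
$2$-safety.

\section{Analysis of the algorithm}
We first continue the curve (\ref{curve}) into the complex plane. Cauchy's
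estimates then bound the error of the full step.

\subsection{A sector of analyticity}
\begin{lemma}\label{sector}
For each $\kappa\in(0,2)$ there are $\eta>0$ and $n_0$ with the following
property for $n\ge n_0$. Let $\nu(\zeta)\in\mathbb C$ and
$w(\zeta)\in\mathbb C^n$ be holomorphic on a simply connected domain
$\Omega\ni0$, positive at $0$, and such that
$$0<|\nu|\le\tfrac32,\qquad|\arg\nu|\le\frac\kappa n,\qquad\|\log w\|\le\eta.$$
Then the solution of {\rm(\ref{feas})} and $xs=\nu\xi^2w$ with $x,s>0$ at
$\zeta=0$ extends holomorphically to $\Omega$. It satisfies
$\|\arg x\|\le\pi/2$ and $\|\arg s\|\le\pi/2$ there.
\end{lemma}

\begin{proof}
We take $\eta\le1/4$ and put $t=\tan(\kappa/(2n))$ and $\mu=\nu\xi^2$.
Multiply $x,s,\bar x,\bar s$ by $\exp(-\ii\arg(\nu)/2)$, and call the
results $X,S,\bar X,\bar S$. Let $\phi=\arg X$ and $\phi'=-\arg S$. We call
a solution \emph{good} if all $|\phi_i|$ and $|\phi_i'|$ are at most
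$\pi/4$. For a good solution $\|\phi-\phi'\|=\|\arg w\|\le\eta$. We will
show that it cannot attain the value $\pi/4$.

\emph{An estimate for good solutions.} Write
\begin{align*}
X&=(\re X)(e+\ii P),& S&=(\re S)(e-\ii Q),\\
\bar X&=(\re\bar X)(e+\ii\bar P),& \bar S&=(\re\bar S)(e-\ii\bar Q).
\end{align*}
By (\ref{xi}), the entries of $\bar X$ and $\bar S$ are nonzero nonnegative
combinations of $\exp(\pm\ii\arg(\nu)/2)$. Their real parts are therefore
positive, and $|\bar P_i|,|\bar Q_i|\le t$. Define the positive vectors
$$M=\frac{\re X\re S}{|\mu|},\quad\bar M=\frac{\re\bar X\re\bar S}{|\mu|},\quad
g=\frac{\re\bar X\re S}{|\mu|},\quad g'=\frac{\re X\re\bar S}{|\mu|}.$$
Since $x_i^*s_i^*=0$, one of $|\bar x_i|,|\bar s_i|$ equals $|\nu|\xi$, and
the other is at most $3\xi/2$. Thus $\bar M_i\le3/2$. Also
$M_i=|w_i|\cos\phi_i\cos\phi'_i$ lies between $3/8$ and
$\exp(\eta)\le3/2$. It follows that
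\begin{equation}\label{gg}
g_i+g_i'\ge2\sqrt{g_ig_i'}=2\sqrt{M_i\bar M_i}\ge\bar M_i.
\end{equation}
As $A$ is real, (\ref{orth}) shows that the real and imaginary parts of
$X-\bar X$ are each orthogonal to both parts of $S-\bar S$. Hence
\begin{equation}\label{bil}
\sum_i\Big(M_iB(P_i,Q_i)-g_iB(\bar P_i,Q_i)-g_i'B(P_i,\bar Q_i)
+\bar M_iB(\bar P_i,\bar Q_i)\Big)=0
\end{equation}
for every linear combination $B(u,u')$ of $1,u,u'$ and $uu'$. The choice
$B=1$ gives
\begin{equation}\label{budget}
\sum_i(g_i+g_i')=\sum_i(M_i+\bar M_i)\le3n.
\end{equation}

Let $p\in[0,1]$ be least such that all $P_i,Q_i$ lie in $[-p,1]$. Put
$h=2p/(1+p)$ and choose
$$B(u,u')=-uu'+t\big(h+(1-h)(u+u')\big).$$
The concave function $\ell(u)=h+(1-h)u-|u|$ vanishes at $-p$ and at $1$, so
$\ell(u)\ge\max\{0,h-2|u|\}$ on $[-p,1]$. We have
$$B(\bar P_i,Q_i)\ge t\ell(Q_i)-t^2,\qquad B(P_i,\bar Q_i)\ge t\ell(P_i)-t^2,$$
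and $B(\bar P_i,\bar Q_i)\le th+3t^2$. By (\ref{gg}),
$$g_i\ell(Q_i)+g_i'\ell(P_i)\ge\bar M_i\big(h-2|P_i|-2|Q_i|\big).$$
Substituting these bounds and (\ref{budget}) into (\ref{bil}) yields
$$\sum_iM_iP_iQ_i\le th\sum_iM_i+\frac92t\sum_i(|P_i|+|Q_i|)+8t^2n.$$
Let $E=\|\sin\phi\|^2$. We have $M_iP_iQ_i=|w_i|\sin\phi_i\sin\phi_i'$,
$|P_i|\le\sqrt2|\sin\phi_i|$ and $|Q_i|\le\sqrt2|\sin\phi_i'|$. Therefore
$$\exp(-\eta)E-\eta\exp(\eta)\sqrt E\le\exp(\eta)\,thn
+7t\sqrt n\,(2\sqrt E+\eta)+8t^2n.$$
Since $tn=\kappa/2+O(n^{-2})$, this gives first $E=O(1)$ and then
\begin{equation}\label{energy}
E\le\frac\kappa2\,h+O(\eta+n^{-1/2}),
\end{equation}
with absolute implied constants.

\emph{The value $\pi/4$ is not attained.} Suppose that it is. After complex
conjugation if necessary, $\phi_i$ or $\phi_i'$ equals $\pi/4$ for some $i$.
If $p>0$, then $\phi_j$ or $\phi_j'$ equals $-\arctan p$ for some $j$, and
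$j\ne i$ because $\eta<\pi/4$. Hence
$$E\ge\frac12+\frac{p^2}{1+p^2}-4\eta
=h+\frac{(1-p)^3}{2(1+p)(1+p^2)}-4\eta.$$
In particular $E\ge\max\{1/2,h\}-4\eta$. With (\ref{energy}) we obtain
$1-\kappa/2=O(\eta+n^{-1/2})$, which is false for small $\eta$ and large
$n_0$.

\emph{Continuation.} At a good solution we now have $\re(s_i/x_i)>0$. If
$(\Delta x,\Delta y,\Delta s)$ is in the kernel of the Jacobian, then
$$0=\sum_i\overline{\Delta x_i}\,\Delta s_i=-\sum_i\frac{s_i}{x_i}|\Delta x_i|^2.$$
Thus $\Delta x=0$, and then $\Delta s=0$ and $\Delta y=0$. So the set of
good solutions projects to $\Omega$ by a local homeomorphism. Over a
compact subset of $\Omega$, the entries of $\re\bar X$ and $\re\bar S$ are
bounded away from zero. Then (\ref{budget}) bounds $|x_i|$ and $|s_i|$ from
above, and $xs=\mu w$ bounds them from below. The projection is therefore
proper, and so it is a covering. Since $\Omega$ is simply connected, the
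required holomorphic extension exists.

Finally, for small $\eta$ and large $n_0$, (\ref{energy}) gives $E\le1$.
Hence $\|\phi\|\le\pi/(2\sqrt2)$, and both $\|\arg x\|$ and $\|\arg s\|$ are
at most $\pi/(2\sqrt2)+\eta+n^{-1/2}\le\pi/2$.
\end{proof}

\subsection{Upper bound for $\delta(v_+)$}
If $f$ is holomorphic near the disc $|\zeta|\le1+d/2$ and $\|f\|\le H$
there, then Cauchy's estimates give
\begin{equation}\label{cauchy}
\|[f]_k-f(1)\|\le\frac{2H}d\Big(1+\frac d2\Big)^{-k}.
\end{equation}

\begin{lemma}\label{onestep}
For each $\kappa\in(0,2)$ there are $\tau\in(0,1/4]$ and $n_0$ with the
following property for $n\ge n_0$. Let $0<d\le1$, and let the schedule $q$
be holomorphic on $|\zeta|<1+d$, with $0<|q|\le3/2$ and
$|\arg q|\le\kappa/n$. Suppose that $0<\nu\le1$, $\delta(v)\le\tau$ and
$$\epsilon_k:=500\,d^{-3}(1+d/2)^{-k}\le\tau/4.$$
Then $x_+,s_+>0$, $[q]_k>0$ and
$\delta(v_+)\le\|v_+^2-e\|\le4\epsilon_k\le\tau$.
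\end{lemma}

\begin{proof}
By (\ref{delta}) and (\ref{w}), for small $\tau$ the function $w$ is
holomorphic on $|\zeta|<2$ and $\|\log w\|=O(\tau)$, uniformly in $n$. We
choose $\tau$ so that Lemma \ref{sector} applies to $\nu q(\zeta)$ and
$w(\zeta)$. Then $z(\zeta)$ is holomorphic on $|\zeta|<1+d$. Its Taylor
coefficients are real, so $x(1),s(1)>0$, and $x(1)s(1)=\mu q(1)e$.

For a real unit vector $u$, the function $f=u^T\log(x(\zeta)/x(0))$
satisfies $f(0)=0$ and $|\im f|\le\pi/2$. The Schwarz lemma, applied to
$\tanh(f/2)$, gives
$$|f(\zeta)|\le\log\frac{1+d+|\zeta|}{1+d-|\zeta|}\le\log\frac7d
\qquad(|\zeta|\le1+d/2).$$
On this disc we therefore have
$\|\log(x(\zeta)/x(1))\|\le2\log(7/d)+\pi/2$, and so
$\|x(\zeta)/x(1)-e\|\le250/d^2$. Now (\ref{cauchy}) gives
$\|x_+/x(1)-e\|\le\epsilon_k$.

The same argument applies to $s(\zeta)$. It also applies to $q(\zeta)e$,
whose argument has norm at most $\kappa/\sqrt n\le\pi/2$. This proves
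positivity, and
$$\|v_+^2-e\|\le\frac{3\epsilon_k+\epsilon_k^2}{1-\epsilon_k}\le4\epsilon_k.$$
The bound on $\delta(v_+)$ follows from (\ref{delta}).
\end{proof}

\subsection{Choice of the transformation}
The schedule should map a disc onto a long part of the sector. For
$\kappa\in(0,2)$ we take
\begin{equation}\label{best}
q(\zeta)=\Big(\frac{1+2d-\zeta}{1+2d+\zeta}\Big)^{\gamma},\qquad
\gamma=\frac{2\kappa}{\pi n},\qquad d=\frac{10\log k}k.
\end{equation}
This is the schedule (\ref{chi}) of
$\chi(t)=(t^{1/\gamma}-1)/(t^{1/\gamma}+1)$, with $1-\vartheta=q(1)$.

\begin{lemma}\label{values}
For each $\kappa\in(0,2)$ there are $\tau\in(0,1/4]$, $n_0$ and $k_0$ such
that the following holds for $n\ge n_0$, $k_0\le k\le\exp(n/4)$ and the
schedule {\rm(\ref{best})}. If $\delta(v)\le\tau$, then $x_+,s_+>0$ and
$\delta(v_+)\le\|v_+^2-e\|\le4/k\le\tau$. Moreover, $0<\theta<1$ and
$$-\log(1-\theta)\ge\gamma\,(\log k-\log\log k-4)>0.$$
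\end{lemma}

\begin{proof}
For large $k$ we have $d\le1$ and $(1+d/2)^{-k}\le\exp(-0.4dk)=k^{-4}$, so
$\epsilon_k\le1/k$. On $|\zeta|<1+d$, the fraction in (\ref{best}) has
positive real part and modulus between $d/5$ and $5/d\le k$. Hence
$|\arg q|\le\gamma\pi/2=\kappa/n$ and $|q|\le k^\gamma\le\exp(1/\pi)<3/2$.
Lemma \ref{onestep} gives the first assertion and $\theta<1$.

For large $n$ we also have $|\log q|\le\gamma(\log k+2)\le1/2$, and so
$|q(\zeta)/q(1)-1|\le4\gamma(\log k+2)$. By (\ref{cauchy}),
$|[q]_k/q(1)-1|\le\gamma$. Since $q(1)\le d^\gamma$, we obtain
$-\log(1-\theta)\ge\gamma(\log(1/d)-1)$, which implies the last assertion.
\end{proof}

\subsection{Complexity analysis}
The starting point has $v=e$, so Lemma \ref{values} applies in every
iteration. In particular $x^Ts\le2n\mu$ throughout. Each iteration
multiplies $\mu$ and the residuals by $1-\theta$, and we obtain the
following result.

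\begin{theorem}\label{upper}
Let {\rm(\ref{xi})} hold, $0<\kappa<2$, $n\ge n_0(\kappa)$ and
$k_0(\kappa)\le k\le\exp(n/4)$. For $0<\varepsilon<n\xi^2$, Algorithm 1 with
the schedule {\rm(\ref{best})} keeps $x,s>0$ and stops after at most
$$\left\lceil\frac{\pi n}{2\kappa(\log k-\log\log k-4)}\,
\log\frac{\max\{2n\xi^2,\|r_b^0\|,\|r_c^0\|\}}\varepsilon\right\rceil$$
iterations. Each iteration solves $k$ linear systems with one matrix.
\end{theorem}

\section{Upper bound for $\theta$}
In this section $n\ge4$ and
$$\alpha=\alpha_n=2\arcsin\frac1{n-1}=\frac2n+O(n^{-2}).$$
Note that $\alpha<1$ and $\alpha(n-2)\ge4/3$.

\subsection{An example with one constraint}
For small $\sigma>0$, consider
\begin{equation}\label{example}
\min\Big\{\sigma x_2:\ \sigma^2x_1+\sigma x_2-\sigma\sum_{i=3}^nx_i=0,\ x\ge0\Big\}.
\end{equation}
The triple $(x^*,y^*,s^*)=(0,0,c)$ is optimal, so (\ref{xi}) holds with
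$\xi=1$. For $\nu=\sigma^2r$, the dual equation in (\ref{feas}) reads
$$s_1=\sigma^2(r-y),\qquad s_2=\sigma\big(1+\sigma(1-\sigma)r-y\big),\qquad
s_i=\sigma(\sigma r+y)\quad(i\ge3).$$
Substituting $x=\mu v^2/s$ into the primal equation $Ax=\nu Ae$ gives
\begin{equation}\label{balance}
\frac{v_1^2}{r-y}+\frac{v_2^2}{1+\sigma(1-\sigma)r-y}
-\frac{\sum_{i\ge3}v_i^2}{\sigma r+y}
=\frac\nu\mu\big(\sigma^2-(n-3)\sigma\big).
\end{equation}
For $v=e$ and $\sigma=0$ this becomes $ny^2-(n-1)(r+1)y+(n-2)r=0$. The root
in $(0,\min\{r,1\})$ is
\begin{equation}\label{y0}
y_0(r)=\frac{n-1}{2n}\Big(r+1-\sqrt{r^2-2r\cos\alpha+1}\Big).
\end{equation}

The function $y_0$ has branch points at $\exp(\pm\ii\alpha)$. It follows
that Lemma \ref{sector} is false for $\kappa>2$. Indeed, fix $n$ with
$\alpha<\kappa/n<\pi$. Suppose that for all small $\sigma$ the central
solution $y$ extends to the domain $1/2<|r|<2$, $|\arg r|<\kappa/n$. After
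clearing denominators, (\ref{balance}) differs from the above quadratic by
a cubic with coefficients $O(\sigma)$. Thus $y$ cannot cross a fixed large
circle when $\sigma$ is small. By Montel's theorem, $y_0$ would extend
holomorphically to the same domain, which is impossible.

For a prescribed step and a smooth function $F$ on $(0,\infty)$, define
$$\mathcal E[F]=\sum_{j=0}^k\lambda_{0j}F^{(j)}(1)-F(1-\theta).$$
This functional vanishes on affine functions.

\begin{lemma}\label{error}
If a prescribed step is $W$-safe, then for every $r>0$,
$$\big|\mathcal E[q\mapsto y_0(rq)]\big|\le\frac{2W^2}{n-2}\sqrt r.$$
\end{lemma}

\begin{proof}
Apply the step to (\ref{example}) at $\mu=\nu=\sigma^2r$, and let
$\sigma\to0$ with $n$ and the step fixed. The left-hand side of
(\ref{balance}) has positive derivative in $y$. By the implicit function
theorem, $y(\mu,\nu)$ is an analytic function of
$(\sigma,\mu/\sigma^2,\nu/\sigma^2)$ near $(0,r,r)$. At $\sigma=0$ it equals
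$y_0$ of the last argument. The operators
$\mu^i\nu^j\partial_\mu^i\partial_\nu^j$ are invariant under this scaling,
so
$$y_+\to\hat y:=\sum_{j=0}^k\lambda_{0j}r^jy_0^{(j)}(r).$$

Let $r^+=(1-\theta)r$, $H=\min\{r^+,1\}$ and
$H_\sigma=\min\{r^+,1+\sigma(1-\sigma)r^+\}$. Since $s_+>0$, we have
$-\sigma r^+<y_+<H_\sigma$. Equation (\ref{balance}) at the new point and
$W$-safety give
$$\frac{n-2}{W(H_\sigma+\sigma r^+)}\le\frac{2W}{H_\sigma-y_+}+n\sigma.$$
In the limit, $0\le H-\hat y\le2W^2H/(n-2)$. The same argument with $v=e$
gives $0\le H-y_0(r^+)\le2H/(n-2)$. As $H\le\sqrt r$, the result follows.
\end{proof}

\subsection{A deconvolution lemma}
We will combine the functions $y_0(rq)$ into a test function whose first
$k$ derivatives at $q=1$ vanish. The next lemma bounds the total weight of
this combination. For $a>1$, put
$$\Pi(u)=\frac{1-\cos\alpha}{\cosh\alpha u-\cos\alpha},\qquad G=\Pi^{3/2},\qquad
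T(u)=\tanh^{2k}\frac{\pi u}{4a}.$$
We write $\hat f(\omega)=\int_{\mathbb R}f(u)\exp(-\ii\omega u)\,du$.

\begin{lemma}\label{deconv}
There is $f\in L^1(\mathbb R)$ with $G*f=T'$ and $\|f\|_1\le C(a)$, where
$C(a)$ does not depend on $n$ or $k$.
\end{lemma}

\begin{proof}
Fix $1<a_1<\min\{a,2\}$ and $2-a_1<a_0<1$. Constants $C$ below depend only
on these numbers and on $a$.

The standard transform of $1/(\cosh u-\cos\alpha)$ gives
$$\hat\Pi(\omega)=\frac{2\pi\tan(\alpha/2)}\alpha\cdot
\frac{\sinh((\pi-\alpha)\omega/\alpha)}{\sinh(\pi\omega/\alpha)}\ge\exp(-|\omega|).$$
Here we used $\sinh(\lambda u)/\sinh u\ge\lambda\exp(-(1-\lambda)|u|)$ with
$\lambda=1-\alpha/\pi>1/2$. By the binomial series, $\Pi^{1/2}$ is a sum of
positive multiples of $(\cosh\alpha u)^{-j-1/2}$, $j\ge0$. These functions
are positive definite, since for $p>0$ the transform of $(\cosh u)^{-p}$ is
a positive multiple of $|\Gamma((p+\ii\omega)/2)|^2$. Thus $\Pi^{1/2}$ is the
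characteristic function of a random variable $Z$. Differentiating twice at
$0$ gives $\mathbb EZ^2=\alpha^2/(2-2\cos\alpha)\le4$. By Jensen's
inequality,
\begin{equation}\label{Glow}
\hat G(\omega)=\mathbb E\,\hat\Pi(\omega-Z)\ge\exp(-2-|\omega|).
\end{equation}

For $|\im u|\le a_0$ we have
\begin{align*}
\re\cosh\alpha u-\cos\alpha
&\ge(\cosh(\alpha\re u)-1)\cos\alpha+\cos(\alpha a_0)-\cos\alpha\\
&\ge\alpha^2\big(1+(\re u)^2\big)/C.
\end{align*}
Hence $G$ is holomorphic in this strip and
$|G(u)|\le C(1+(\re u)^2)^{-3/2}$. Shifting the contour in the transform of
$uG(u)$ gives $|(\hat G)'(\omega)|\le C\exp(-a_0|\omega|)$. Together with
(\ref{Glow}), this shows that
$$\hat K(\omega):=\frac1{\hat G(\omega)\cosh a_1\omega}$$
and its derivative are at most $C\exp(-(a_0+a_1-2)|\omega|)$ in modulus. By
Plancherel's theorem and the Cauchy--Schwarz inequality, the inverse
transform satisfies $\|K\|_1\le C$.

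The function $T'$ is holomorphic and decays exponentially in
$|\im u|\le a_1$. So the transform of
$D(u)=(T'(u+\ii a_1)+T'(u-\ii a_1))/2$ is
$\widehat{T'}(\omega)\cosh a_1\omega$, and $f=K*D$ satisfies $G*f=T'$.

It remains to bound $\|D\|_1$. Put $\beta=\cos(\pi a_1/(2a))>0$. On the
lines $\im u=\pm a_1$, with $t=\pi\re u/(4a)$, we have
$$\Big|\tanh\frac{\pi u}{4a}\Big|^2=1-\rho,\qquad
\Big|\cosh\frac{\pi u}{4a}\Big|^{-2}=\frac\rho\beta,\qquad
\rho=\frac{2\beta}{\cosh2t+\beta}.$$
Since $\beta\exp(-2|t|)\le\rho\le4\exp(-2|t|)$, the substitution
$t'=k\exp(-2|t|)$ gives
$$\|D\|_1\le\frac2\beta\int_{\mathbb R}k\rho\exp(-k\rho/2)\,dt
\le\frac8\beta\int_0^\infty\exp(-\beta t'/2)\,dt'=\frac{16}{\beta^2}.$$
This proves the lemma.
\end{proof}

\subsection{The largest barrier update}
\begin{theorem}\label{lower}
For each $a>1$ there is a constant $C_a$ such that, for all $n\ge4$,
$k\ge1$ and $W\ge1$, the update of every $W$-safe prescribed step of order
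$k$ satisfies
$$\theta\le\alpha_n\Big(\frac{2a}\pi\log k+C_aW^2\Big).$$
It is enough that the step be $W$-safe on the problems {\rm(\ref{example})}.
\end{theorem}

\begin{proof}
We use the variable $u=(\log q)/\alpha$. For a smooth function $F$ on
$\mathbb R$, let
$$\mathcal LF=\mathcal E\big[q\mapsto\sqrt q\,F((\log q)/\alpha)\big].$$
Then $\mathcal L$ vanishes on $\exp(\pm\alpha u/2)$. Put
$Y(u)=\exp(-\alpha u/2)\,y_0(\exp(\alpha u))$. Lemma \ref{error} with
$r=\exp(-\alpha u_0)$ states that
\begin{equation}\label{LY}
|\mathcal LY(\cdot-u_0)|\le\frac{2W^2}{n-2}\qquad(u_0\in\mathbb R).
\end{equation}
The function $Y$ is even. Since $y_0$ is analytic at $0$ and $y_0(0)=0$, the
function $Y$ and all its derivatives are bounded. From
$$y_0''(r)=-\frac{(n-1)\sin^2\alpha}{2n\,(r^2-2r\cos\alpha+1)^{3/2}}$$
and $\sin(\alpha/2)=1/(n-1)$ we find
$$Y''-\frac{\alpha^2}4Y=-\frac{\alpha^2(n-2)}4\,G.$$

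Our test function is
$$F(u)=\int_0^u\cosh\frac{\alpha(u-t)}2\;T(t)\,dt.$$
It is odd, has a zero of order $2k+1$ at $0$, and satisfies
$F''-\alpha^2F/4=T'$. With $f$ from Lemma \ref{deconv}, the function
$$F+\frac4{\alpha^2(n-2)}\,Y*f$$
solves the homogeneous equation. It is thus a combination of
$\exp(\pm\alpha u/2)$, and $\mathcal L$ vanishes on it. We may apply
$\mathcal L$ under the integral in $Y*f$, so (\ref{LY}) gives
\begin{equation}\label{LF}
|\mathcal LF|\le\frac{8W^2\|f\|_1}{\alpha^2(n-2)^2}\le5C(a)W^2.
\end{equation}

Write $1-\theta=\exp(-\alpha U)$ and $L=(2a/\pi)\log(8k)$. If $U\le L$, then
$\theta\le\alpha U\le\alpha L$. Now let $U>L$. For $t\ge L$ we have
$T(t)\ge1-4k\exp(-\pi t/(2a))\ge1/2$. All the derivatives that enter
$\mathcal LF$ vanish, and therefore
\begin{align*}
|\mathcal LF|&=\exp(-\alpha U/2)F(U)\ge\frac12\int_0^U\exp(-\alpha t/2)T(t)\,dt\\
&\ge\frac14\int_L^U\exp(-\alpha t)\,dt
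=\frac{\exp(-\alpha L)-1+\theta}{4\alpha}\ge\frac{\theta-\alpha L}{4\alpha}.
\end{align*}
By (\ref{LF}), in both cases $\theta\le\alpha(L+20C(a)W^2)$. This is the
assertion.
\end{proof}

We next show that the logarithmic gain is lost if $\chi$ does not depend
on $n$.

\begin{theorem}\label{fixed}
Let $\chi$ be real-analytic near $1$ and independent of $n$, with
$\chi'(1)\ne0$. Use the schedule {\rm(\ref{chi})} with $\vartheta=\kappa/n$
for a fixed $\kappa>0$. Then $\theta=\kappa/n+O(n^{-2})$, and the following
hold.
\begin{itemize}
\item[\rm(i)] If $\kappa<2$, there are $\tau>0$, $k_0$ and $n_0$ such that,
for $k\ge k_0$, $n\ge n_0$ and every problem satisfying {\rm(\ref{xi})},
$\delta(v)\le\tau$ implies $x_+,s_+>0$ and $\delta(v_+)\le\tau$.
\item[\rm(ii)] If $\kappa>2$ and $W\ge1$, there is $k_0$ such that, for each
$k\ge k_0$, the step fails to be $W$-safe for every sufficiently large $n$.
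\end{itemize}
\end{theorem}

\begin{proof}
For large $n$ the schedule is holomorphic on $|\zeta|\le2$, and
$q(\zeta)=1-\kappa\zeta/n+O(n^{-2})$ there. By Cauchy's estimates, this
gives the value of $\theta$ uniformly in $k$.

For (i), choose $d\in(0,1]$ and $\kappa'$ with $\kappa(1+d)<\kappa'<2$. Then
Lemma \ref{onestep} applies with $\kappa'$ for large $n$ and $k$.

For (ii), fix $k$ and suppose that the step is $W$-safe for infinitely many
$n$. Lemma \ref{error} with $r=1$ gives
$$\big|[y_0(q(\zeta))]_k-y_0(1-\theta)\big|\le\frac{2W^2}{n-2}.$$
The affine part of (\ref{y0}) cancels in this difference. The radicand
equals $(q-1)^2+4q/(n-1)^2$. Multiplying by $2n$ and letting $n\to\infty$,
we obtain
$$\Big|\big[\sqrt{4+\kappa^2\zeta^2}\,\big]_k-\sqrt{4+\kappa^2}\Big|\le4W^2.$$
The ratio of consecutive nonzero coefficients of this binomial series tends
to $-\kappa^2/4<-1$. Hence the quotient of a partial sum by its last nonzero
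term tends to $(1+4/\kappa^2)^{-1}$, and the partial sums tend to infinity
in modulus. So the inequality fails for all large $k$.
\end{proof}

We can now state our main result.

\begin{theorem}\label{main}
Fix $W>1$, and let $\Theta(n,k)$ be the supremum of the updates of the
$W$-safe prescribed steps of order $k$ in $n$ variables. If $k\to\infty$ and
$(\log k)/n\to0$, then
$$\Theta(n,k)=\Big(\frac4\pi+o(1)\Big)\frac{\log k}n.$$
\end{theorem}

\begin{proof}
Fix $\kappa<2$ and $a>1$. By Lemma \ref{values}, the step with the schedule
(\ref{best}) is eventually $W$-safe, and its update is at least
$(2\kappa/\pi-o(1))(\log k)/n$. By Theorem \ref{lower},
$\Theta(n,k)\le(4a/\pi+o(1))(\log k)/n$. It remains to let $\kappa\uparrow2$
and $a\downarrow1$.
\end{proof}

\section{Conclusions}
We have determined asymptotically how much a safe full step with prescribed
coefficients can gain from higher order and from the AET technique. In the
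limit of large $n$ and then large $k$, a fixed analytic transformation
lowers the factor $22n$ of \cite{Kheirfam} to $n/2$. The schedule
(\ref{best}) lowers it to $\pi n/(4\log k)$ when $k\to\infty$ and
$\log k=o(n)$, and this is optimal in the class. In particular, such a step
needs order $\exp((\pi/4-o(1))\sqrt n)$ to allow $\theta=1/\sqrt n$. The
gain is in the number of factorizations, since each iteration solves $k$
linear systems. Our bound does not apply when the coefficients are chosen
from the computed directions, and we leave the largest fixed update in that
case open.

\end{document}
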